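# THE LAW OF THE ITERATED LOGARITHM FOR THE WEIGHTED EMPIRICAL PROCESS WITHOUT KOLMOGOROV'S CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the weighted empirical process of independent random vectors in $[0,1]^k$ whose averaged marginal distribution functions are asymptotically equicontinuous. The weights may be any real numbers with $\sum c_i^2=\infty$. We prove that the process, under the iterated logarithm norming, is almost surely relatively compact, and we compute its set of limit points. For identically distributed vectors with continuous marginals we deduce a necessary and sufficient condition on the weights for this set to be Finkelstein's. In that case we also find the largest limit set that a sequence of weights can produce.

## 1. SUMMARY

Vanderzanden (1980, Theorem 2.2.1) carried the functional law of the iterated logarithm of Finkelstein (1971) over to the weighted empirical process. His observations are i.i.d. Uniform $[0,1]$, and his weights satisfy $\sigma_N^2=\sum_{i\le N}c_i^2\to\infty$ together with Kolmogorov's condition

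$$\max_{i\le N}c_i^2=o\big(\sigma_N^2/\log\log\sigma_N^2\big).\tag{1.1}$$

We determine what happens when (1.1) is dropped.

Section 2 contains a functional law of the iterated logarithm for every sequence of weights with $\sigma_N^2\to\infty$ (Theorem 2.2.1). The observations are independent vectors in $[0,1]^k$. Their distributions may differ, subject to an equicontinuity condition on the marginals. The limit set is given by an explicit formula, and in general it is not the unit ball of a Hilbert space.

Section 3 concerns mainly i.i.d. observations with continuous marginals. One condition on the weights is shown to be necessary and sufficient for the limit set to lie inside Finkelstein's set, and another for it to contain that set (Theorem 3.2.1). The two together are strictly weaker than (1.1), and they can hold when the central limit theorem fails. They also characterize the weights for which the ordinary law of the iterated logarithm holds for every bounded i.i.d. sequence. Theorem 3.3.1 identifies the largest possible limit set. The standard tools we use are collected in Section 4.

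## 2. THE LIMIT SET FOR ARBITRARY WEIGHTS

### 2.1. Introduction

Let $Y_i=(Y_{i1},\dots,Y_{ik})$, $i=1,2,\dots$, be independent random vectors in $S=[0,1]^k$, and let $Q_i$ be the distribution of $Y_i$. Vectors are ordered coordinatewise, and $|\cdot|$ is the maximum norm. Given real numbers $c_1,c_2,\dots$, put

$$\sigma_N^2=\sum_{i=1}^Nc_i^2,\qquad L_N=\log\log\sigma_N^2,\qquad a_N=\sqrt{2\sigma_N^2L_N},\tag{2.1.1}$$

$$V_N(t)=\sum_{i=1}^Nc_i[I(Y_i\le t)-P(Y_i\le t)],\qquad X_N(t)=V_N(t)/a_N,\qquad t\in S.\tag{2.1.2}$$

Throughout the paper we assume

$$\lim_{N\to\infty}\sigma_N^2=\infty,\tag{2.1.3}$$

and $X_N$ is considered only when $\sigma_N^2\ge e^e$. Our condition on the distributions is that, for $j=1,\dots,k$,

$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \sup_y\ \frac1{\sigma_N^2}\sum_{i=1}^Nc_i^2\,P(y\le Y_{ij}\le y+\delta)=0.\tag{2.1.4}$$

This is the condition Vanderzanden (1980) uses for weak convergence, written with closed intervals. It holds for all weights when the $Y_i$ have a common distribution with continuous marginals.

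Let $\|\cdot\|$ be the supremum norm on $S$ and $C(S)$ the space of continuous functions. Following Kuelbs (1976), we write $x_N\twoheadrightarrow K$ when the distance from $x_N$ to $K$ tends to zero and $K$ is the set of limit points of $\{x_N\}$.

For real summands, Marcinkiewicz and Zygmund (1937) and Weiss (1959) showed that $o$ cannot be replaced by $O$ in Kolmogorov's condition, and Feller (1943) found the non-Gaussian corrections that arise near this boundary. Other sufficient conditions, some of Lindeberg type, are due to Egorov (1971), Tomkins (1983) and Wittmann (1985). Martikainen and Petrov (1977) give criteria in terms of tail probabilities of block sums. In Banach spaces, Kolmogorov's theorem was treated by Kuelbs (1977) and Ledoux and Talagrand (1991), and Wittmann's by Chen (1993). For weighted empirical processes of non-identically distributed real observations, Marcus and Zinn (1984) proved bounded laws of the iterated logarithm. Their paper and Vanderzanden's are the closest to ours. We know of no earlier description of the limit set for arbitrary weights.

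Several ideas in the proof are borrowed. The reduction to finite subsets of $S$ follows Kuelbs (1976) and Vanderzanden (1980). Locating limit points through series of deviation probabilities is a standard method; see de Acosta and Kuelbs (1983). Exponents of convergence govern the law of the iterated logarithm along subsequences in Gut (1986) and Weber (1990). Rate functions built from a limiting distribution of weights occur in Kiesel and Stadtmüller (2000) and Najim (2002).

Three definitions are needed to state the result.

*The exponent of a set of indices.* Call $\ell(N)=\lfloor\log\sigma_N^2\rfloor$ the level of $N$. For a set $A$ of indices let

$$\rho(A)=\inf\Big\{\gamma>0:\sum_{m\in\ell(A)}m^{-\gamma}<\infty\Big\},\tag{2.1.5}$$

where each level is counted once. Then $0\le\rho\le1$, finite sets have exponent $0$, and $\rho(A\cup A')=\max\{\rho(A),\rho(A')\}$.

*The profile of the weights.* Put

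$$u_{Ni}=c_i\sqrt{2L_N}/\sigma_N,\qquad \pi_{Ni}=c_i^2/\sigma_N^2=u_{Ni}^2/(2L_N).\tag{2.1.6}$$

Thus $c_i/a_N=u_{Ni}/(2L_N)$, and (1.1) says that $\max_i|u_{Ni}|\to0$. Let $\mathcal P$ be the space of probability measures on $S$, and $\mathcal M$ the space of probability measures on $[-\infty,\infty]\times\mathcal P$. Both are compact and metrizable under weak convergence. The profile at time $N$ is

$$\nu_N=\sum_{i=1}^N\pi_{Ni}\,\delta_{(u_{Ni},Q_i)}\in\mathcal M.$$

Let $\mathcal N$ be the compact set of limit points of $\{\nu_N\}$. Write $A_U=\{N:\nu_N\in U\}$ and define

$$\alpha(\nu)=\inf\{\rho(A_U):U\text{ is an open neighborhood of }\nu\}.\tag{2.1.7}$$

The function $\alpha$ is upper semicontinuous.

*The rate function.* Let $e_t$ be the indicator of $[0,t]$. These functions are linearly independent; let $\mathcal F$ be their linear span. For $f=\sum\theta_te_t\in\mathcal F$ and a function $x$ on $S$, put $\langle x,f\rangle=\sum\theta_tx(t)$. With $Qf=\int f\,dQ$, define

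$$\psi(u,Q,f)=\frac2{u^2}\log\int e^{u(f-Qf)}dQ,\qquad0<|u|<\infty,$$

and set $\psi(0,Q,f)=\operatorname{Var}_Qf$ and $\psi(\pm\infty,Q,f)=0$. For $\nu\in\mathcal M$ and $\beta\ge0$ let

$$\Lambda_\nu(f)=\int\psi(u,Q,f)\,\nu(du,dQ),\qquad J_\nu(x)=\sup_{f\in\mathcal F}\,[2\langle x,f\rangle-\Lambda_\nu(f)],$$

$$K(\nu,\beta)=\{x\in C(S):J_\nu(x)\le\beta\}.$$

Independence and (2.1.6) give the identity

$$E\exp\{2L_N\langle X_N,f\rangle\}=\exp\{L_N\Lambda_{\nu_N}(f)\}.\tag{2.1.8}$$

### 2.2. The functional law of the iterated logarithm

**Theorem 2.2.1.** Let $Y_1,Y_2,\dots$ be independent, and suppose (2.1.3) and (2.1.4) hold. Then

$$K=\bigcup_{\nu\in\mathcal N}K(\nu,\alpha(\nu))\tag{2.2.1}$$

is a compact subset of $C(S)$, and with probability one $X_N\twoheadrightarrow K$ in the supremum norm.

We derive the theorem from three lemmas, each stated under its assumptions. For finite $T\subset S$ and $\theta,z\in R^T$, let $x^T$ be the restriction of $x$ to $T$, and put

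$$f_\theta=\sum_{t\in T}\theta_te_t,\qquad J_\nu^T(z)=\sup_\theta\,[2\theta\cdot z-\Lambda_\nu(f_\theta)].$$

Also let $w_\delta(x)=\sup\{|x(s)-x(t)|:|s-t|<\delta\}$.

**Lemma 2.2.1.** Let $f\in\mathcal F$, $r=\max f-\min f$ and $\nu\in\mathcal M$.

(a) $0\le\Lambda_\nu(f)\le r^2/4$, and $\theta\mapsto\Lambda_\nu(f_\theta)$ is convex and differentiable on $R^T$.

(b) The maps $\mu\mapsto\Lambda_\mu(f)$ and $\mu\mapsto\int\operatorname{Var}_Qf\,d\mu$ on $\mathcal M$ are continuous at every point of $\mathcal N$.

**Lemma 2.2.2.** For each finite $T\subset S$, with probability one

$$X_N^T\twoheadrightarrow K_T=\bigcup_{\nu\in\mathcal N}\{z:J_\nu^T(z)\le\alpha(\nu)\}.$$

**Lemma 2.2.3.** With probability one, $\limsup_N\|X_N\|\le1/2$ and $\lim_{\delta\to0}\limsup_Nw_\delta(X_N)=0$.

**Proof of Theorem 2.2.1.** Let $T_m=S\cap2^{-m}\mathbb Z^k$. Fix a sample point at which the conclusion of Lemma 2.2.3 holds, as well as that of Lemma 2.2.2 for every $T_m$. By the Arzelà–Ascoli argument, every subsequence of $\{X_N\}$ has a further subsequence converging uniformly to a continuous function. Hence $X_N\twoheadrightarrow D$ for a compact set $D\subset C(S)$, and the restriction of $D$ to $T_m$ is $K_{T_m}$. It remains to show that $D=K$.

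If $x\in K$, then $x^{T_m}\in K_{T_m}$, so some $x_m\in D$ agrees with $x$ on $T_m$. A limit point of $\{x_m\}$ lies in $D$ and agrees with $x$ at all dyadic points. Thus $x\in D$.

If $x\in D$, there are $\mu_m\in\mathcal N$ with $J^{T_m}_{\mu_m}(x^{T_m})\le\alpha(\mu_m)$. Pass to a subsequence along which $\mu_m\to\nu\in\mathcal N$. Lemma 2.2.1(b) and the upper semicontinuity of $\alpha$ give

$$2\langle x,f\rangle-\Lambda_\nu(f)\le\alpha(\nu)\tag{2.2.2}$$

whenever $f$ is a combination of functions $e_t$ with $t$ dyadic. For general $f\in\mathcal F$, approximate each $t$ from above by dyadic points. The resulting functions $f_n$ converge to $f$ pointwise and boundedly, so $\Lambda_\nu(f_n)\to\Lambda_\nu(f)$ by dominated convergence (see (2.2.3) below). Since $x$ is continuous, $\langle x,f_n\rangle\to\langle x,f\rangle$. Hence (2.2.2) holds on all of $\mathcal F$, and $x\in K$. □

**Proof of Lemma 2.2.1.** Let $Q^h$ be the probability measure with $Q$-density proportional to $e^h$. For finite $u$, Taylor's formula gives

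$$\psi(u,Q,f)=2\int_0^1(1-v)\operatorname{Var}_{Q^{vuf}}(f)\,dv\in[0,r^2/4].\tag{2.2.3}$$

The function $\theta\mapsto\psi(u,Q,f_\theta)$ vanishes at $0$ together with its gradient. Its Hessian is twice the covariance matrix of $(e_t)_{t\in T}$ under $Q^{uf_\theta}$, and so is nonnegative definite and uniformly bounded. We may therefore differentiate under the integral sign, and (a) follows.

The quantity $\psi(u,Q,f)$ depends on $Q$ only through the masses of the finitely many level sets of $f$. By (2.2.3) and the bound $\psi\le2r/|u|$, it is jointly continuous in these masses and $u\in[-\infty,\infty]$. The boundaries of the level sets lie in finitely many hyperplanes $H=\{y:y_j=b\}$.

Let $\nu\in\mathcal N$ and $H_\delta=\{y\in S:|y_j-b|<\delta\}$. Since $Q\mapsto Q(H_\delta)$ is lower semicontinuous,

$$\int Q(H)\,d\nu\le\limsup_N\sum_i\pi_{Ni}Q_i(H_\delta).$$

By (2.1.4) the right side tends to $0$ with $\delta$. Thus $\nu$-almost every $Q$ gives no mass to these hyperplanes. The bounded functions $\psi(u,Q,f)$ and $\operatorname{Var}_Qf$ are therefore continuous at $\nu$-almost every $(u,Q)$, which proves (b). □

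The other two lemmas rest on a form of the Borel–Cantelli lemma in which only levels are counted. It does not require (2.1.4).

**Lemma 2.2.4.** (a) With probability one, $\limsup_N\|X_N\|\le1/2$.

(b) Let $\phi$ be a real Lipschitz functional for $\|\cdot\|$, with each $\phi(X_N)$ measurable. Let $A$ be an infinite set of indices and $\gamma>\rho(A)$. If $P(\phi(X_N)>b)\le e^{-\gamma L_N}$ for all large $N\in A$, then $\limsup_{N\in A}\phi(X_N)\le b$ with probability one.

**Proof.** Fix an integer $q\ge1$ and divide the indices into the finite blocks

$$\{N:j/q\le\log\sigma_N^2<(j+1)/q\},$$

ignoring empty ones. Each level consists of at most $q$ blocks, and $e^{-\gamma L_N}\le\ell(N)^{-\gamma}$. So if $A'\subset A$ meets each block at most once, then

$$\sum_{N\in A'}e^{-\gamma L_N}<\infty\quad\text{for }\gamma>\rho(A).\tag{2.2.4}$$

Let $n$ be the first index of a block, and let $N$ range over that block. Then $\sigma_N^2-\sigma_n^2\le2\sigma_n^2/q$. Lemma 4.2 gives, for $\gamma>1$,

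$$P\big(\|V_n\|\ge\kappa\sigma_n+\tfrac12\sqrt\gamma\,a_n\big)\le e^{-\gamma L_n},$$

$$P\big(\max_N\|V_N-V_n\|\ge\kappa\sigma_n\sqrt{2/q}+a_n/\sqrt q\big)\le e^{-2L_n}.$$

Both bounds are summable over the blocks by (2.2.4), and $\sigma_n/a_n\to0$. Hence, almost surely,

$$\limsup_n\|X_n\|\le\tfrac12,\qquad\limsup_n\max_N\|V_N-V_n\|/a_n\le q^{-1/2}.$$

Now $X_N-X_n=(V_N-V_n)/a_N-(1-a_n/a_N)X_n$, and $\limsup_n\max_N(1-a_n/a_N)\le1/(2q)$. Therefore

$$\limsup_n\max_N\|X_N-X_n\|\le2q^{-1/2}\quad\text{a.s.}\tag{2.2.5}$$

Letting $q\to\infty$ proves (a).

For (b), form $A'$ by taking one element of $A$ from each block that meets $A$. By (2.2.4), almost surely $\phi(X_N)\le b$ for all large $N\in A'$. If $M$ is a Lipschitz constant for $\phi$, then (2.2.5) gives $\limsup_{N\in A}\phi(X_N)\le b+4Mq^{-1/2}$. Again let $q\to\infty$. □

**Proof of Lemma 2.2.2.** By Lemma 2.2.4(a) the sequence $\{X_N^T\}$ is almost surely bounded, so we need only identify its limit points.

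*Every limit point is in $K_T$.* Fix $z\notin K_T$ and $\nu\in\mathcal N$. There are $\theta$ and $\gamma$ with

$$2\theta\cdot z-\Lambda_\nu(f_\theta)>\gamma>\alpha(\nu).$$

By (2.1.7) and Lemma 2.2.1(b), there are $r>0$ and an open neighborhood $U$ of $\nu$ such that $\rho(A_U)<\gamma$ and

$$2\theta\cdot z'-\Lambda_\mu(f_\theta)\ge\gamma\quad\text{whenever }\mu\in U,\ |z'-z|<r.$$

Markov's inequality and (2.1.8) give $P(|X_N^T-z|<r)\le e^{-\gamma L_N}$ for $N\in A_U$. Lemma 2.2.4(b), with $\phi(x)=-|x^T-z|$, now gives $\liminf_{N\in A_U}|X_N^T-z|\ge r$ almost surely.

Finitely many such sets $U$ cover $\mathcal N$, and their union contains $\nu_N$ for all large $N$. So there is a nonrandom open ball about $z$ which almost surely contains no limit point. Countably many of these balls cover the complement of $K_T$.

*Every point of $K_T$ is a limit point.* The set of limit points is closed and $K_T$ is separable, so it suffices to treat a fixed $z$ with $J_\nu^T(z)\le\alpha(\nu)$, where $\nu\in\mathcal N$.

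If $\alpha(\nu)=0$, then $z=0$, because $\Lambda_\nu(f_\theta)=O(|\theta|^2)$. Since $\operatorname{Var}X_N(t)\to0$, a subsequence of $X_N^T$ tends to $0$ almost surely.

If $\alpha(\nu)>0$, convexity gives $J^T_\nu(\lambda z)\le\lambda\alpha(\nu)$ for $0<\lambda<1$. We may therefore assume that $J_\nu^T(z)<\gamma<\alpha(\nu)$ for some $\gamma$. Let $\varepsilon>0$. There is an open neighborhood $U$ of $\nu$ such that

$$P(|X_N^T-z|<\varepsilon)\ge e^{-\gamma L_N}\quad\text{for all large }N\in A_U.\tag{2.2.6}$$

Otherwise the inequality would fail along a sequence $N\to\infty$ with $\nu_N\to\nu$. By (2.1.8) and Lemma 2.2.1, Theorem 4.2 applies to that sequence, and it contradicts $J_\nu^T(z)<\gamma$.

Choose an integer $R\ge1$ with $4\varepsilon^2e^{R-1}\ge2$. Since $\rho(A_U)>\gamma$, the series $\sum_{m\in\ell(A_U)}m^{-\gamma}$ diverges, and so it diverges over some residue class modulo $R$. Select one index of $A_U$ at each large level of $\ell(A_U)$ in this class. We obtain $N_1<N_2<\cdots$ satisfying (2.2.6) and

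$$\sigma_{N_j}^2\ge e^{R-1}\sigma_{N_{j-1}}^2,\qquad\sum_je^{-\gamma L_{N_j}}\ge\sum_j(\ell(N_j)+1)^{-\gamma}=\infty.$$

Let $G_j=\{|V^T_{N_{j-1}}|\ge\varepsilon a_{N_j}\}$. Hoeffding's inequality gives

$$P(G_j)\le2\,\mathrm{card}(T)\exp\{-4\varepsilon^2e^{R-1}L_{N_j}\}\le2\,\mathrm{card}(T)\,\ell(N_j)^{-2},$$

which is summable. The events

$$H_j=\{|(V^T_{N_j}-V^T_{N_{j-1}})/a_{N_j}-z|<2\varepsilon\}$$

are independent, and $P(H_j)\ge e^{-\gamma L_{N_j}}-P(G_j)$. So almost surely infinitely many $H_j$ and only finitely many $G_j$ occur. Then $|X^T_{N_j}-z|<3\varepsilon$ infinitely often. Let $\varepsilon\to0$ along a sequence. □

**Proof of Lemma 2.2.3.** The first assertion is Lemma 2.2.4(a). For the second, let $\varepsilon\in(0,1)$ and choose $\eta\in(0,1)$ so small that

$$\frac{\varepsilon^2}2\log\Big(1+2\log\Big(1+\frac1{2\eta}\Big)\Big)\ge2.\tag{2.2.7}$$

Consider pairs $s\le t$ with $|s-t|<\delta$. The set $D_{st}=[0,t]\setminus[0,s]$ lies in $k$ coordinate slabs of width $\delta$. By (2.1.4) we can fix $\delta$ so that, for all large $N$, we have $\sum_i\pi_{Ni}Q_i(D_{st})\le\eta$ for all such pairs. Put $\xi_i(s,t)=I(Y_i\in D_{st})-Q_i(D_{st})$. Then $|\xi_i|\le1$ and

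$$X_N(t)-X_N(s)=\frac1{2L_N}\sum_{i=1}^Nu_{Ni}\,\xi_i(s,t).$$

The terms with $|u_{Ni}|>1/\varepsilon$ contribute at most $(2L_N)^{-1}\sum_i\varepsilon u_{Ni}^2=\varepsilon$, whatever the observations are. The other terms contribute at most $Z/(2\varepsilon L_N)$, where

$$Z=\sup_{s,t}\Big|\sum_{i:\,|u_{Ni}|\le1/\varepsilon}\varepsilon u_{Ni}\,\xi_i(s,t)\Big|.$$

By continuity from above, this supremum may be restricted to dyadic pairs. The summands are centered and lie in $[-1,1]$, and each sum has variance at most $2\varepsilon^2\eta L_N$. By Lemma 4.1,

$$EZ\le2\kappa\varepsilon\sqrt{2L_N}\le\varepsilon^2\eta L_N$$

for large $N$. Apply Theorem 4.1 to these sums and their negatives, with $v=4\varepsilon^2\eta L_N$ and $y=2\varepsilon^2L_N$. By (2.2.7), $P(Z>4\varepsilon^2L_N)\le e^{-2L_N}$.

Outside this event, $|X_N(t)-X_N(s)|\le3\varepsilon$ for all the pairs considered. Comparing two arbitrary points with their coordinatewise maximum, we obtain

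$$P(w_\delta(X_N)>6\varepsilon)\le e^{-2L_N}$$

for large $N$. Lemma 2.2.4(b) gives $\limsup_Nw_\delta(X_N)\le6\varepsilon$ almost surely. □

## 3. THE WEIGHTS FOR WHICH FINKELSTEIN'S LAW HOLDS

### 3.1. Introduction

For a covariance $\Gamma$ on $S$, let $B(\Gamma)$ be the unit ball of its reproducing kernel Hilbert space. Write $\Gamma(f_\theta)=\sum\theta_s\theta_t\Gamma(s,t)$. By the Riesz representation theorem, $x\in B(\Gamma)$ exactly when $\langle x,f\rangle^2\le\Gamma(f)$ for all $f\in\mathcal F$. Equivalently,

$$B(\Gamma)=\{x:2\langle x,f\rangle-\Gamma(f)\le1\text{ for all }f\in\mathcal F\}.\tag{3.1.1}$$

The maximum of $|x(t)|$ over $B(\Gamma)$ is $\Gamma(t,t)^{1/2}$.

By the *continuous i.i.d. case* we mean that the $Y_i$ have a common distribution $Q$ with continuous marginals. The distribution function $F$ of $Q$ is then continuous and takes every value in $[0,1]$. In this case we regard profiles as measures on $[-\infty,\infty]$, and we write $B$ for $B(\Gamma)$ with $\Gamma(s,t)=F(s\wedge t)-F(s)F(t)$. For the Uniform $[0,1]$ distribution, $B$ is the limit set of Finkelstein (1971) and Vanderzanden (1980).

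For $G\subset[0,\infty)$ let

$$\Delta_N(G)=\frac1{\sigma_N^2}\sum_{i=1}^Nc_i^2\,I\Big(\frac{|c_i|\sqrt{2\log\log\sigma_N^2}}{\sigma_N}\in G\Big).$$

The two conditions that replace (1.1) involve only the weights:

$$\rho\big(\{N:\Delta_N([\varepsilon,1/\varepsilon])\ge\varepsilon\}\big)=0\quad\text{for every }\varepsilon\in(0,1),\tag{3.1.2}$$

$$\rho\big(\{N:\Delta_N((\varepsilon,\infty))\le\varepsilon\}\big)=1\quad\text{for every }\varepsilon\in(0,1).\tag{3.1.3}$$

The first says that weights of the critical order $\sigma_N/\sqrt{L_N}$ carry a fixed share of $\sigma_N^2$ only on a very thin set of levels. The second says that weights below this order carry nearly all of $\sigma_N^2$ on sufficiently many levels.

### 3.2. Necessary and sufficient conditions

**Theorem 3.2.1.** In the continuous i.i.d. case, under (2.1.3), we have $X_N\twoheadrightarrow B$ with probability one if and only if (3.1.2) and (3.1.3) hold. More precisely:

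(a) The following are equivalent:

- condition (3.1.2);
- $K\subset B$;
- for each $t$, $\limsup_N|X_N(t)|\le\sqrt{F(t)(1-F(t))}$ almost surely.

If they fail, there is a constant $b>0$ such that, whenever $0<F(t)\le1/e$,

$$\limsup_N|X_N(t)|\ge\frac b{\log(1/F(t))}\quad\text{a.s.}\tag{3.2.1}$$

(b) The following are equivalent:

- condition (3.1.3);
- $K\supset B$;
- $\limsup_N\|X_N\|=1/2$ almost surely.

**Corollary 3.2.1.** Under (2.1.3), conditions (3.1.2) and (3.1.3) both hold if and only if every bounded i.i.d. real sequence $\xi_1,\xi_2,\dots$ satisfies

$$\limsup_N\frac1{a_N}\Big|\sum_{i=1}^Nc_i(\xi_i-E\xi_i)\Big|=\sqrt{\operatorname{Var}\xi_1}\quad\text{a.s.}$$

Sufficiency does not require identical distributions.

**Theorem 3.2.2.** Suppose the assumptions of Theorem 2.2.1 hold and $\sigma_N^{-2}\operatorname{Cov}(V_N(s),V_N(t))\to\Gamma(s,t)$ for all $s,t\in S$. Then (3.1.2) implies $K\subset B(\Gamma)$, and (3.1.3) implies $K\supset B(\Gamma)$.

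Two lemmas precede the proofs. The first restates the conditions in terms of profiles.

**Lemma 3.2.1.** (a) Condition (3.1.2) holds if and only if $\nu(0<|u|<\infty)=0$ for every $\nu\in\mathcal N$ with $\alpha(\nu)>0$.

(b) Condition (3.1.3) holds if and only if some $\nu\in\mathcal N$ has $\nu(u=0)=1$ and $\alpha(\nu)=1$.

**Proof.** We first note that, for any infinite set $A$, the sequence $\{\nu_N:N\in A\}$ has a limit point $\nu$ with $\alpha(\nu)\ge\rho(A)$. If not, its limit points could be covered by finitely many open sets $U$ with $\rho(A_U)<\rho(A)$. The sets $A_U$ would cover all but finitely many elements of $A$. This is impossible, since the exponent of a finite union is the largest of the exponents.

(a) Suppose (3.1.2) fails for some $\varepsilon$. Applying this observation to the set in (3.1.2) gives $\nu\in\mathcal N$ with $\alpha(\nu)>0$. By the portmanteau theorem, $\nu(\varepsilon\le|u|\le1/\varepsilon)\ge\varepsilon$.

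Conversely, suppose $\nu(0<|u|<\infty)>0$. For some $\varepsilon$, the open set $U=\{\mu:\mu(\varepsilon<|u|<1/\varepsilon)>\varepsilon\}$ contains $\nu$. Then (3.1.2) gives $\alpha(\nu)\le\rho(A_U)=0$.

(b) Under (3.1.3), the observation gives for each $\varepsilon$ some $\mu_\varepsilon\in\mathcal N$ with $\alpha(\mu_\varepsilon)=1$ and $\mu_\varepsilon(|u|\le\varepsilon)\ge1-\varepsilon$. Any limit point as $\varepsilon\to0$ has the required properties, because $\alpha$ is upper semicontinuous.

Conversely, given such a $\nu$, the set $U=\{\mu:\mu(|u|<\varepsilon)>1-\varepsilon\}$ is an open neighborhood of it. Hence $\rho(A_U)=1$, and (3.1.3) follows. □

The second lemma extends the description of Finkelstein's set by the inequality $\int(x')^2\le1$, with entropy in place of the square. Limit sets of entropy type arise for tail empirical processes in Deheuvels and Mason (1990).

Put $\Phi_0(z)=z^2$. For real $u\ne0$ put

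$$\Phi_u(z)=2u^{-2}[(1+uz)\log(1+uz)-uz]$$

if $1+uz\ge0$, and $\Phi_u(z)=\infty$ otherwise.

**Lemma 3.2.2.** In the continuous i.i.d. case, let $\nu$ be a probability measure on $[-\infty,\infty]$ and $\nu'$ its restriction to the real line. Then $K(\nu,\beta)$ consists of the functions

$$x_g(t)=\iint e_t(y)\,g(u,y)\,Q(dy)\,\nu'(du),$$

where $g\in L^1(\nu'\otimes Q)$ satisfies $\int g(u,y)\,Q(dy)=0$ for $\nu'$-almost every $u$, and

$$\mathcal E(g)=\iint\Phi_u(g(u,y))\,Q(dy)\,\nu'(du)\le\beta.$$

**Proof.** Let $\mathcal G$ be the set of these $g$, and let $K'=\{x_g:g\in\mathcal G\}$. Each $x_g$ is continuous, because $Q$ has continuous marginals. For $g\in\mathcal G$, $f\in\mathcal F$ and almost every $u$,

$$2\int fg\,dQ\le\int\Phi_u(g)\,dQ+\psi(u,Q,f).\tag{3.2.2}$$

For $u=0$ this is elementary. For $u\ne0$ it is the entropy inequality

$$\int hq\,dQ\le\int q\log q\,dQ+\log\int e^h\,dQ,$$

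applied to the density $q=1+ug$ and to $h=u(f-Qf)$. Integrating (3.2.2) gives $K'\subset K(\nu,\beta)$.

The set $\mathcal G$ is convex, and it is closed in $L^1$ by Fatou's lemma. It is also uniformly integrable. Indeed, for $|u|>M$ we have $\int|g|\,dQ\le2/M$. For $|u|\le M$, comparison of second derivatives gives $\Phi_u(z)\ge\Phi_M(|z|)$, and $\Phi_M(z)/z\to\infty$ as $z\to\infty$. By the Dunford–Pettis theorem $\mathcal G$ is weakly compact. Hence $K'$ is convex and compact under pointwise convergence.

By the separation theorem, it remains to show that, for $x\in K(\nu,\beta)$ and $f\in\mathcal F$,

$$\langle x,f\rangle\le m(f):=\max_{g\in\mathcal G}\langle x_g,f\rangle.$$

We may assume $\beta>0$, since $K(\nu,0)=\{0\}$ by Lemma 2.2.1(a). For $\lambda\ge0$ define

$$g_\lambda(u,y)=\frac1u\Big(\frac{e^{\lambda uf(y)}}{Qe^{\lambda uf}}-1\Big),\qquad g_\lambda(0,y)=\lambda(f(y)-Qf).$$

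This function is integrable and centered, and it gives equality in (3.2.2) for $\lambda f$. Therefore

$$\mathcal E(g_\lambda)=2\lambda\langle x_{g_\lambda},f\rangle-\Lambda_\nu(\lambda f).$$

Since $\int fg_\lambda\,dQ=\lambda\int_0^1\operatorname{Var}_{Q^{v\lambda uf}}(f)\,dv$, dominated convergence shows that $\mathcal E(g_\lambda)$ is continuous in $\lambda$. It vanishes at $0$. Whenever $\lambda>0$ and $\mathcal E(g_\lambda)\le\beta$,

$$\langle x,f\rangle\le\frac{\beta+\Lambda_\nu(\lambda f)}{2\lambda}\le m(f)+\frac{\beta-\mathcal E(g_\lambda)}{2\lambda}.$$

If $\mathcal E(g_\lambda)=\beta$ for some $\lambda$, use that value. Otherwise $\mathcal E(g_\lambda)<\beta$ for all $\lambda$, and we let $\lambda\to\infty$. □

**Proof of Theorem 3.2.2.** For $x\in B(\Gamma)$,

$$|x(s)-x(t)|^2\le\Gamma(e_s-e_t)\le\limsup_N\sum_i\pi_{Ni}Q_i([0,s]\triangle[0,t]).$$

Thus $B(\Gamma)\subset C(S)$ by (2.1.4). Also $\int\operatorname{Var}_Qf\,d\nu_N\to\Gamma(f)$, so Lemma 2.2.1(b) gives

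$$\int\operatorname{Var}_Qf\,d\nu=\Gamma(f)\quad\text{for all }\nu\in\mathcal N.$$

Assume (3.1.2), and let $\nu\in\mathcal N$. If $\alpha(\nu)=0$, then $K(\nu,\alpha(\nu))=\{0\}$. If $\alpha(\nu)>0$, then $\nu$ is carried by $u\in\{0,\pm\infty\}$, by Lemma 3.2.1(a). Hence $\Lambda_\nu\le\Gamma$ on $\mathcal F$, and (3.1.1) gives $K(\nu,\alpha(\nu))\subset B(\Gamma)$.

Assume (3.1.3). The profile $\nu$ of Lemma 3.2.1(b) has $\Lambda_\nu=\Gamma$ and $\alpha(\nu)=1$. Hence $B(\Gamma)=K(\nu,1)\subset K$. □

**Proof of Theorem 3.2.1.** By Theorem 2.2.1, almost surely

$$\limsup_N|X_N(t)|=\max_{x\in K}|x(t)|,\qquad\limsup_N\|X_N\|=\max_{x\in K}\|x\|.$$

In both (a) and (b), the first statement implies the second by Theorem 3.2.2. The second implies the third by these formulas and, in (b), by Lemma 2.2.4(a). We show that the third implies the first.

(a) Suppose (3.1.2) fails. By Lemma 3.2.1(a) there are $\nu\in\mathcal N$ and $\varepsilon\in(0,1)$ with $\alpha(\nu)>0$ and $\nu(G)\ge\varepsilon/2$, where $G$ is either $[\varepsilon,1/\varepsilon]$ or $[-1/\varepsilon,-\varepsilon]$. Let $p=F(t)\in(0,1/e]$, and put

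$$\eta=\frac{\alpha(\nu)\,\varepsilon^2}{2\log(1/p)}\le\frac12,\qquad g(u,y)=\frac\eta u\Big(\frac{e_t(y)}p-1\Big)\quad(u\in G),$$

with $g=0$ for $u\notin G$. For $u\in G$, the density $q=1+ug$ equals $(1-\eta)+\eta e_t/p$. By convexity, $\int q\log q\,dQ\le\eta\log(1/p)$. Therefore

$$\mathcal E(g)\le2\varepsilon^{-2}\eta\log(1/p)=\alpha(\nu),$$

and $x_g\in K$ by Lemma 3.2.2. Moreover,

$$|x_g(t)|=\eta(1-p)\int_G\frac{\nu(du)}{|u|}\ge\frac{\eta\varepsilon^2}4=\frac{\alpha(\nu)\,\varepsilon^4}{8\log(1/p)}.$$

This proves (3.2.1). The bound exceeds $\sqrt p$ when $p$ is small, so the third statement fails.

(b) Suppose $\limsup_N\|X_N\|=1/2$ almost surely. Then there are $\nu\in\mathcal N$, $x\in K(\nu,\alpha(\nu))$ and $t$ with $|x(t)|=1/2$. Choose $f=\pm2e_t$ so that $\langle x,f\rangle=1$. Then

$$1\ge\alpha(\nu)\ge J_\nu(x)\ge2-\Lambda_\nu(f).\tag{3.2.3}$$

The variance in (2.2.3) is $4p_v(1-p_v)$, where $p_v=Q^{vuf}([0,t])$. For finite $u\ne0$, the function $v\mapsto p_v$ is strictly monotone, or else identically $0$ or $1$. It follows that $\psi(u,Q,f)\le1$ on $[-\infty,\infty]$, with strict inequality for $u\ne0$. So (3.2.3) forces $\nu=\delta_0$ and $\alpha(\nu)=1$. Lemma 3.2.1(b) now gives (3.1.3). □

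**Proof of Corollary 3.2.1.** Take the $Y_i$ to be Uniform $[0,1]$. If the stated law holds for $\xi_i=I(Y_i\le t)$ and every $t$, then Theorem 3.2.1(a) gives (3.1.2). The case $t=1/2$, with Lemma 2.2.4(a) and Theorem 3.2.1(b), gives (3.1.3).

Conversely, assume both conditions. By the quantile transformation we may take $\xi_i=h(Y_i)$, where $h(y)=h_0+\mu([y,1])$ for a constant $h_0$ and a finite measure $\mu$ on $[0,1]$. The normalized sum is then $\int X_N\,d\mu$. The members of $B$ are the functions $x(t)=\int_0^tg$ with $\int_0^1g=0$ and $\int_0^1g^2\le1$. For these, $\int x\,d\mu=\int_0^1gh$, whose largest absolute value is $\sqrt{\operatorname{Var}\xi_1}$. □

### 3.3. The largest limit set, and examples

We remain in the continuous i.i.d. case. Put $\tau(f)=\sup_u\psi(u,Q,f)^{1/2}$. This is the sub-Gaussian constant of $f-Qf$, and it is a seminorm on $\mathcal F$ by Hölder's inequality. For the indicator of a set of probability $p\in(0,1)$ it equals

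$$\tau_p=\Big(\frac{1-2p}{2\log((1-p)/p)}\Big)^{1/2},\qquad\tau_{1/2}=\frac12;$$

see Kearns and Saul (1998) and Buldygin and Moskvichova (2013). We set $\tau_0=\tau_1=0$. Upper bounds of sub-Gaussian type in the law of the iterated logarithm for weighted sums are classical; see Azuma (1967). The next theorem shows that a single sequence of weights attains all of these bounds at once.

**Theorem 3.3.1.** In the continuous i.i.d. case, let

$$B^*=\{x\in C(S):\langle x,f\rangle\le\tau(f)\text{ for all }f\in\mathcal F\}.$$

Then $K\subset B^*$ for all weights satisfying (2.1.3). There are such weights, not depending on $Q$, for which $K=B^*$. For them, $\limsup_NX_N(t)=\tau_{F(t)}$ for all $t$, with probability one.

**Proof.** The expression $2\langle x,f\rangle-\Lambda_\nu(f)$ is concave in $f$. It is affine and continuous in $\nu$ on the compact convex set of probability measures on $[-\infty,\infty]$. The minimax theorem of Fan (1953) therefore gives

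$$\min_\nu J_\nu(x)=\sup_f\,[2\langle x,f\rangle-\tau(f)^2].$$

By the homogeneity of $\tau$, the right side is at most $1$ exactly when $\langle x,f\rangle\le\tau(f)$ for all $f$. Hence $B^*=\bigcup_\nu K(\nu,1)\supset K$. To obtain equality we construct weights for which every $\nu$ lies in $\mathcal N$ and has $\alpha(\nu)=1$.

Let $\mu_0,\mu_1,\dots$ be a dense sequence of probability measures, each carried by finitely many nonzero real numbers. Let $r(j)$ be the exponent of $2$ in $j$. For $j\ge3$ put $m_j=\lfloor j\log j\rfloor$ and $s_j=e^{m_j}$, so that $s_{j-1}/s_j\to0$.

Begin with $c_1=\sqrt{s_3}$. At stage $j\ge4$, write $\mu_{r(j)}=\sum_hp_h\delta_{u_h}$. For each $h$, append

$$\big\lfloor2p_h(1-s_{j-1}/s_j)\,u_h^{-2}\log m_j\big\rfloor$$

weights equal to $u_h\sqrt{s_j/(2\log m_j)}$. The squares of these weights add up to at most $s_j-s_{j-1}$. Append one more weight to bring the total sum of squares to $s_j$, and call its index $N_j$.

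At time $N_j$, the weights of type $h$ have $u_{N_ji}=u_h$. Their total share tends to $p_h$ as $j\to\infty$ with $r(j)=r$ fixed. Thus $\nu_{N_j}\to\mu_r$ along an arithmetic progression of $j$. Along this progression $\sum1/\ell(N_j)=\sum1/m_j=\infty$, so $\alpha(\mu_r)=1$. Since $\mathcal N$ is closed and $\alpha$ is upper semicontinuous, every $\nu$ lies in $\mathcal N$ and has $\alpha(\nu)=1$. Hence $K=B^*$.

Finally, fix $t$. By the Hahn–Banach theorem there is a function $x$ with $x(t)=\tau(e_t)$ and $|\langle x,f\rangle|\le\tau(f)$ on $\mathcal F$. It is continuous, because $F$ is continuous and $\tau_p\to0$ as $p\to0$. So $\max_{x\in B^*}x(t)=\tau_{F(t)}$. □

**Example 1.** Suppose the Lindeberg type condition $\Delta_N((\varepsilon,\infty))\to0$ holds for every $\varepsilon>0$. Then $c_N^2/\sigma_N^2\to0$, so every large level occurs, and both (3.1.2) and (3.1.3) hold. Since (1.1) implies this condition, Theorem 3.2.1 contains Vanderzanden's theorem.

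**Example 2.** Let $n_j=2^{4^j}$ for $j\ge1$. Put $c_{n_j}=n_j$, and $c_i=1$ for all other $i$.

For large $N$ with $n_j\le N<n_{j+1}$, the inequality $\Delta_N([\varepsilon,\infty))\ge\varepsilon$ forces $n_j^2\le\sigma_N^2\le2n_j^2/\varepsilon$. This allows a bounded number of levels for each $j$, all at least $4^j$, so these $N$ form a set of exponent $0$. The set of all indices has exponent $1$, because every level between $3\log n_j$ and $4\log n_j-1$ occurs.

Hence (3.1.2) and (3.1.3) hold, and $X_N\twoheadrightarrow B$ almost surely. Yet $c_{n_j}^2/\sigma_{n_j}^2\to1$. So (1.1) fails, and the limit distribution of $V_{n_j}(t)/\sigma_{n_j}$ is a centered Bernoulli distribution.

**Example 3.** Suppose $c_i>0$ and $u_{NN}\to b\in(0,\infty)$. This happens, for instance, if $\log\sigma_N^2=b^2N/(2\log N)$ for large $N$.

Then $\max_i\pi_{Ni}\to0$, so the distribution of $\sigma_i^2/\sigma_N^2$ under the masses $\pi_{Ni}$ tends to the Uniform $[0,1]$ distribution. Since $u_{Ni}=u_{ii}(\sigma_i/\sigma_N)(L_N/L_i)^{1/2}$, the profiles converge to the measure $\nu$ with density $2u/b^2$ on $[0,b]$. Every large level occurs, so $\alpha(\nu)=1$. The limit set is therefore the set $K(\nu,1)$ described in Lemma 3.2.2. By Lemma 3.2.1 and Theorem 3.2.1, it neither contains $B$ nor is contained in $B$, however small $b$ is.

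## 4. APPENDIX

The results of this section are known. In the two lemmas, the $Y_i$ are independent vectors in $S$ with arbitrary distributions.

**Lemma 4.1.** There is a constant $\kappa$, depending only on $k$, such that for all real $b_1,\dots,b_n$,

$$E\sup_t\Big|\sum_ib_i[I(Y_i\le t)-P(Y_i\le t)]\Big|\le\kappa\Big(\sum_ib_i^2\Big)^{1/2}.$$

**Proof.** Assume $\sum b_i^2=1$. By symmetrization, the left side is at most $2E\sup_t|\sum\epsilon_ib_iI(Y_i\le t)|$, where the $\epsilon_i$ are independent random signs. Given the $Y_i$, this process is sub-Gaussian for the pseudometric

$$d(s,t)=\mu([0,s]\triangle[0,t])^{1/2}\le1,\qquad\mu=\sum b_i^2\delta_{Y_i}.$$

If $G_1,\dots,G_k$ are the marginal distribution functions of $\mu$, then $d(s,t)^2\le\sum_j|G_j(s_j)-G_j(t_j)|$. So $S$ is covered by at most $(1+k/r^2)^k$ sets of diameter at most $r$. Dudley's entropy bound (van der Vaart and Wellner (1996), Corollary 2.2.8) completes the proof. □

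**Lemma 4.2.** Let $V_0=0$ and $\sigma_0=0$. If $0\le m\le N$, $s>0$, $y>0$ and $\sigma_N^2-\sigma_m^2\le s^2$, then

$$P\Big(\max_{m\le n\le N}\|V_n-V_m\|\ge\kappa s+y\Big)\le e^{-2y^2/s^2}.$$

**Proof.** Changing $Y_i$, $m<i\le N$, changes $Z=\|V_N-V_m\|$ by at most $|c_i|$. The bounded differences estimate of McDiarmid (1989) gives $Ee^{\lambda(Z-EZ)}\le e^{\lambda^2s^2/8}$, and Lemma 4.1 gives $EZ\le\kappa s$. Apply Doob's inequality to the submartingale $\exp\{\lambda\|V_n-V_m\|\}$, with $\lambda=4y/s^2$. □

**Theorem 4.1** (Talagrand's inequality, in the form of Klein and Rio (2005), Theorem 1.1(b)). Let $Y_1,\dots,Y_n$ be independent. Let $\mathcal H$ be a countable family of $n$-tuples $(h_1,\dots,h_n)$ of measurable functions with $|h_i|\le1$ and $Eh_i(Y_i)=0$. Put $Z=\sup_{\mathcal H}\sum_ih_i(Y_i)$, and let $v>0$ satisfy $v\ge2EZ+\sup_{\mathcal H}\operatorname{Var}\sum_ih_i(Y_i)$. Then for $y>0$,

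$$P(Z\ge EZ+y)\le\exp\Big\{-\frac y4\log\big(1+2\log(1+y/v)\big)\Big\}.$$

**Theorem 4.2** (the Gärtner–Ellis lower bound; Dembo and Zeitouni (1998), Theorem 2.3.6). Let $Z_n$ be random vectors in $R^m$, and let $\lambda_n\to\infty$. Suppose $\lambda_n^{-1}\log E\exp\{2\lambda_n\theta\cdot Z_n\}\to\Lambda(\theta)$ for every $\theta$, where $\Lambda$ is finite and differentiable on $R^m$. Then for every open set $G$ and every $z\in G$,

$$\liminf_n\lambda_n^{-1}\log P(Z_n\in G)\ge-\sup_\theta\,[2\theta\cdot z-\Lambda(\theta)].$$

## BIBLIOGRAPHY

Azuma, K. (1967). Weighted Sums of Certain Dependent Random Variables. *Tôhoku Math. J.* 19 357–367.

Buldygin, V.V. and Moskvichova, K.K. (2013). The Sub-Gaussian Norm of a Binary Random Variable. *Theory Probab. Math. Statist.* 86 33–49.

Chen, X. (1993). On the Law of the Iterated Logarithm for Independent Banach Space Valued Random Variables. *Ann. Probability* 21 1991–2011.

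de Acosta, A. and Kuelbs, J. (1983). Some Results on the Cluster Set $C(\{S_n/a_n\})$ and the LIL. *Ann. Probability* 11 102–122.

Deheuvels, P. and Mason, D.M. (1990). Nonstandard Functional Laws of the Iterated Logarithm for Tail Empirical and Quantile Processes. *Ann. Probability* 18 1693–1722.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd Ed. Springer, New York.

Egorov, V.A. (1971). A Generalization of the Hartman–Wintner Theorem on the Law of the Iterated Logarithm. *Vestnik Leningrad. Univ.* 7 22–28.

Fan, K. (1953). Minimax Theorems. *Proc. Nat. Acad. Sci. U.S.A.* 39 42–47.

Feller, W. (1943). The General Form of the So-called Law of the Iterated Logarithm. *Trans. Amer. Math. Soc.* 54 373–402.

Finkelstein, H. (1971). The Law of the Iterated Logarithm for Empirical Distributions. *Ann. Math. Statist.* 42 607–615.

Gut, A. (1986). Law of the Iterated Logarithm for Subsequences. *Probab. Math. Statist.* 7 27–58.

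Kearns, M. and Saul, L. (1998). Large Deviation Methods for Approximate Probabilistic Inference. *Proc. 14th Conf. on Uncertainty in Artificial Intelligence* 311–319.

Kiesel, R. and Stadtmüller, U. (2000). A Large Deviation Principle for Weighted Sums of Independent Identically Distributed Random Variables. *J. Math. Anal. Appl.* 251 929–939.

Klein, T. and Rio, E. (2005). Concentration Around the Mean for Maxima of Empirical Processes. *Ann. Probability* 33 1060–1077.

Kuelbs, J. (1976). A Strong Convergence Theorem for Banach Space Valued Random Variables. *Ann. Probability* 4 744–771.

Kuelbs, J. (1977). Kolmogorov's Law of the Iterated Logarithm for Banach Space Valued Random Variables. *Illinois J. Math.* 21 784–800.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Marcinkiewicz, J. and Zygmund, A. (1937). Remarque sur la loi du logarithme itéré. *Fund. Math.* 29 215–222.

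Marcus, M.B. and Zinn, J. (1984). The Bounded Law of the Iterated Logarithm for the Weighted Empirical Distribution Process in the Non-I.I.D. Case. *Ann. Probability* 12 335–360.

Martikainen, A.I. and Petrov, V.V. (1977). On Necessary and Sufficient Conditions for the Law of the Iterated Logarithm. *Theory Probab. Appl.* 22 16–23.

McDiarmid, C. (1989). On the Method of Bounded Differences. *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

Najim, J. (2002). A Cramér Type Theorem for Weighted Random Variables. *Electron. J. Probab.* 7, no. 4.

Tomkins, R.J. (1983). Lindeberg Functions and the Law of the Iterated Logarithm. *Z. Wahr.* 65 135–143.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Vanderzanden, A.J. (1980). *Some Results for the Weighted Empirical Process Concerning the Law of the Iterated Logarithm and Weak Convergence.* Ph.D. dissertation, Michigan State University.

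Weber, M. (1990). The Law of the Iterated Logarithm on Subsequences: Characterizations. *Nagoya Math. J.* 118 65–97.

Weiss, M. (1959). On the Law of the Iterated Logarithm. *J. Math. Mech.* 8 121–132.

Wittmann, R. (1985). A General Law of Iterated Logarithm. *Z. Wahr.* 68 521–543.
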